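\documentclass[draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eqtri}{\triangleq}
\newcommand{\bX}{\bm{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{The Price of Universal Coding of Stationary Sources for Multiple Decoders with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-rate lossy coding for $J$ decoders is studied under expected distortion constraints, with finite alphabets and a known memoryless channel producing the side information and the targets. Universality is known to be free for ergodic sources. It is shown that this fails for stationary sources when $J\geq2$, and the price, in the worst case over coding systems, is found exactly. If the rate may be multiplied by $\rho\in[1,J]$, the least common factor by which the distortions must be multiplied is
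\[
1+(J-1)\max_{2\leq k\leq J}\frac{k-\rho}{k(k-1)},
\]
which is $(J+1)/2$ at $\rho=1$. Unequal factors are characterized as well. For memoryless sources with letter probabilities bounded away from zero, the loss against informed codes of the same length $n$ is shown to be $O(n^{-1/2})$. This order occurs with two decoders, whereas the loss with one decoder is $O(n^{-1}\log n)$.
\end{abstract}

\section{Introduction}
Kuzuoka, Kimura, and Uyematsu \cite{KKU1,KKU2} studied a system in which a single message of rate $R$ describes a source $X$ to $J$ decoders. Decoder $j$ holds side information $Y_j$ and has to reproduce a target $Z_j$ within expected distortion $\Delta_j$. The side information and the targets come from $X$ through a known memoryless channel, but the law of $X$ is unknown. The model contains Wyner-Ziv coding \cite{WZ}, Heegard-Berger coding \cite{HB}, and complementary delivery. Their result is that one sequence of codes attains $(R,\Delta_1,\dots,\Delta_J)$ for every source for which an \emph{informed} code, designed with knowledge of the source, can do so. It was given for memoryless sources in \cite{KKU1} and for stationary ergodic sources in \cite{KKU2}.\footnote{No proof below uses this theorem. The appendix of \cite{KKU2} selects one phase for blocks of length $l$ by applying Markov's inequality to a function that may be negative. That step can be bypassed by cutting the input into $l$ nearly equal segments and using a different phase in each.}

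In this paper, we ask what remains of this result for all stationary sources. With one decoder, ergodicity is not needed: see \cite{Ziv,NGD} for coding without side information, and \cite{MZ} for Wyner-Ziv coding of individual sequences. With several decoders there is an obstacle. The performance of a fixed-rate code is an average over the ergodic components of the source \cite{GD,Effros99}. An informed code may favor one decoder on some components and repay the others on the rest. The right division depends on the weights of the components, and these cannot be learned from one sample path, however long.

We determine the resulting loss in the worst case over systems with $J$ decoders. At unchanged rate, the distortions must be multiplied by exactly $(J+1)/2$. At unchanged distortions, the rate must be multiplied by exactly $J$. We find the whole curve between these two points, and show that it cannot be improved even if only Heegard-Berger systems with degraded side information and Hamming distortion are considered. We also characterize the possible losses when each decoder has its own factor. At unchanged rate, they are governed by a condition on the cycles of a $J\times J$ matrix. Finally, we show that the obstacle is visible in the memoryless setting of \cite{KKU1}. For sources with letter probabilities bounded away from zero, a second decoder can raise the loss at length $n$ from $O(n^{-1}\log n)$ to the order $n^{-1/2}$, and no fixed system loses more.

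The closest earlier work is the following. Effros \cite{Effros01} studied universal multiresolution codes whose performance is a weighted sum of rates and distortions. Minimizing one such sum gives the factor $J$ in our problem. Mahmood and Wagner \cite{MW} found an $n^{-1/2}$ redundancy, up to logarithmic factors, for one decoder. Theirs is measured from the rate-distortion function and is incurred by informed codes too, while ours is measured from informed codes. The constant $(J+1)/2$ is known in scheduling. Christodoulou, Koutsoupias, and Kov\'acs \cite{CKK} proved that it is the best ratio for fractional scheduling on $J$ unrelated machines when each task is divided without looking at the others. Ergodic components play the role of tasks here, and the case $k=2$ of the example in Section~\ref{sec:equal} is modeled on their lower bound. Their setting corresponds to $\rho=1$, equal factors, and choices that each burden only one decoder. We need and treat arbitrary distortion vectors, together with extra rate and unequal factors.

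\section{Main Results}
We begin with notation. Logarithms are to the base 2, $h$ is the binary entropy function, and $\cJ\eqtri\{1,\dots,J\}$. A $J$-tuple is written as $\Delta_\cJ=(\Delta_1,\dots,\Delta_J)$. Rates, distortion levels, and factors are nonnegative.

A \emph{system} consists of finite sets $\cX$ and $\cY_j,\cZ_j,\tilde\cZ_j$ $(j\in\cJ)$, a channel $W$ from $\cX$ to $\prod_j(\cY_j\times\cZ_j)$, and distortion measures
\[
d_j\colon\tilde\cZ_j\times\cZ_j\to[0,D_{\max}].
\]
A source $\bX=X_1X_2\dots$ on $\cX$ is passed through $W$ letter by letter, independently, to produce the sequences $Y_j^n$ and $Z_j^n$. A memoryless source is identified with its letter distribution.

\begin{definition}
A \emph{code $C$ of length $n$} consists of an encoder $\phi\colon\cX^n\to\{1,\dots,M_n\}$ and decoders
\[
\psi_j\colon\{1,\dots,M_n\}\times\cY_j^n\to\tilde\cZ_j^n,\quad j\in\cJ.
\]
Its \emph{rate} is $(1/n)\log M_n$. With $\tilde Z_j^n=\psi_j(\phi(X^n),Y_j^n)$, let
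\[
\bar d_j(x^n,C)\eqtri\Exp\Bigl[\frac1n\sum_{t=1}^nd_j(\tilde Z_{j,t},Z_{j,t})\Bigm|X^n=x^n\Bigr],\qquad
D_j(\bX,C)\eqtri\Exp\,\bar d_j(X^n,C).
\]
A pair $(R,\Delta_\cJ)$ is \emph{achievable} for $\bX$ if, for each $\epsilon>0$ and all large $n$, some code of length $n$ has rate at most $R+\epsilon$ and $D_j(\bX,C)\leq\Delta_j+\epsilon$ for all $j$.
\end{definition}

Note that $\bar d_j$ is determined by $W$ and the code, and that $D_j$ is linear in the law of the source.

\begin{definition}
Let $\rho\geq1$. The pair $(\rho,\gamma_\cJ)$ is \emph{admissible for a system} if, for every $(R,\Delta_\cJ)$ and $\delta>0$, there is a sequence of codes $\{\bar C_n\}$ with the following property. For every stationary source $\bX$ for which $(R,\Delta_\cJ)$ is achievable, and for all $n\geq n_0(\delta,\bX)$, the rate of $\bar C_n$ is at most $\rho R+\delta$ and
\[
D_j(\bX,\bar C_n)\leq\gamma_j\Delta_j+\delta,\quad\forall j\in\cJ.
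\]
The pair is \emph{admissible} if it is admissible for every system with $J$ decoders.
\end{definition}

The theorem of \cite{KKU2} says that $\rho=\gamma_1=\dots=\gamma_J=1$ would be admissible if only ergodic sources were considered. For stationary sources the answer is expressed by the next notion, which involves neither alphabets nor block lengths.

\begin{definition}
A nonnegative $J\times J$ matrix $\Lambda=(\lambda_{ji})$ is a \emph{$\rho$-cover} if, for every nonnegative $J\times J$ matrix $v$, there is a random nonempty set $S\subseteq\cJ$ such that
\begin{equation}
\Exp\abs S\leq\rho,\qquad
\Exp\min_{i\in S}v_{ij}\leq\sum_{i\in\cJ}\lambda_{ji}v_{ji},\quad\forall j\in\cJ.
\label{eq:cover}
\end{equation}
\end{definition}

One may think of $v_{ij}$ as the distortion of decoder $j$ under a code proposed by decoder $i$, and of $S$ as the set of proposals that are transmitted.

\begin{theorem}\label{thm:general}
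The pair $(\rho,\gamma_\cJ)$ is admissible if and only if some $\rho$-cover $\Lambda$ satisfies
\begin{equation}
\sum_{i\in\cJ}\lambda_{ji}\leq\gamma_j,\quad\forall j\in\cJ.
\label{eq:rows}
\end{equation}
Further, a nonnegative matrix $\Lambda$ is a $1$-cover if and only if
\begin{equation}
\lambda_{j_1j_2}\lambda_{j_2j_3}\cdots\lambda_{j_kj_1}\geq k^{-k}
\label{eq:cycle}
\end{equation}
for all $k\geq1$ and all distinct $j_1,\dots,j_k\in\cJ$.
\end{theorem}

For $k=1$, condition \eqref{eq:cycle} reads $\lambda_{jj}\geq1$. Thus nothing is lost when $J=1$. When $J=2$ and $\rho=1$, the admissible factors are exactly those with
\[
\gamma_1>1,\qquad(\gamma_1-1)(\gamma_2-1)\geq\frac14.
\]
In particular, no finite sacrifice by one decoder protects the other completely.

For equal factors, the problem has a closed-form solution at every rate.

\begin{theorem}\label{thm:equal}
Let $J\geq2$ and $1\leq\rho\leq J$. The pair $(\rho,(\gamma,\dots,\gamma))$ is admissible if and only if
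\[
\gamma\geq\Gamma_J(\rho)\eqtri1+(J-1)\max_{k\in\{2,\dots,J\}}\frac{k-\rho}{k(k-1)}.
\]
For each $\gamma<\Gamma_J(\rho)$, admissibility fails for some system in which $Z_j=X$ for all $j$, the distortions are Hamming, $Y_1$ is constant, and $Y_j$ is a function of $Y_{j+1}$. It fails even if the sources are restricted to finite mixtures of memoryless sources.
\end{theorem}

We have $\Gamma_J(1)=(J+1)/2$, and $\Gamma_J(\rho)=1$ only for $\rho=J$. If $2\rho$ is an integer not exceeding $J+1$, then
\[
\Gamma_J(\rho)=1+\frac{J-1}{4\rho-2}.
\]

The last result concerns memoryless sources. Fix a system, a pair $(R,\Delta_\cJ)$, and $\kappa>0$. Let $\cP_n$ be the set of distributions $P$ on $\cX$ with $\min_aP(a)\geq\kappa$ for which some code of length $n$ has rate at most $R$ and distortions at most $\Delta_\cJ$. Let $\delta_n$ be the infimum of those $\delta\geq0$ for which a single code $C$ of length $n$ has rate at most $R+\delta$ and
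\[
D_j(P,C)\leq\Delta_j+\delta,\quad\forall j\in\cJ,\ \forall P\in\cP_n.
\]

\begin{theorem}\label{thm:iid}
For every system, $(R,\Delta_\cJ)$, and $\kappa>0$, we have $\delta_n=O(n^{-1/2})$. Conversely, let $J=2$, let $X$ be a pair of bits, and let decoder $j$ reproduce the $j$-th bit under Hamming distortion without side information. For
\[
R=h(1/4)-h(1/8),\qquad\Delta_\cJ=(1/8,1/4),\qquad\kappa=1/20,
\]
there is $\eta>0$ such that $\delta_n\geq\eta n^{-1/2}$ for all large $n$.
\end{theorem}

For comparison, if $J=1$ then $\delta_n\leq\abs\cX n^{-1}\log(n+1)$ by a standard argument (cf.~\cite{MW}): send the type of the input, and then use the best code for the uniform distribution on that type class. With two decoders a type class need not have a best code.

The three theorems are proved in the next three sections. The supporting lemmas are in the appendix.

\section{Proof of Theorem \ref{thm:general}}
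The assertion about $1$-covers is Lemma~\ref{lem:cycle}. Here we prove the characterization of admissibility.

Let $\Lambda$ be a $\rho$-cover satisfying \eqref{eq:rows}. Given a system, $(R,\Delta_\cJ)$, and $\delta>0$, take $\epsilon>0$ so small that
\begin{equation}
(\rho+\epsilon)(R+\epsilon)<\rho R+\delta,\qquad
(\gamma_j+\epsilon)(\Delta_j+\epsilon)<\gamma_j\Delta_j+\delta,\quad\forall j\in\cJ.
\label{eq:eps}
\end{equation}
For large $n$, put $l\eqtri\lceil\log\log n\rceil$ and $K\eqtri\lfloor n/l\rfloor$. Let $\cC_l$ be the set of codes of length $l$ with $\lfloor2^{l(R+\epsilon)}\rfloor$ messages. Each is specified by tables of $2^{O(l)}$ bits, so $\log\abs{\cC_l}=o(n)$.

Write $a_1,\dots,a_K\in\cX^l$ for the first $K$ non-overlapping blocks of $x^n$. For $C\in\cC_l$, let
\[
e_j(a,C)\eqtri\frac{\bar d_j(a,C)}{\Delta_j+\epsilon},\qquad
F_j(x^n,C)\eqtri\frac1K\sum_{t=1}^K\sum_{i\in\cJ}\lambda_{ji}e_i(a_t,C).
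\]
Let $C^j=C^j(x^n)$ minimize $F_j(x^n,\cdot)$ over $\cC_l$.

For each $t$, apply \eqref{eq:cover} to the matrix $v_{ij}=e_j(a_t,C^i)$, and draw the resulting random sets independently for $t=1,\dots,K$. The entries $v_{ij}$ are at most $D_{\max}/\epsilon$. By Chebyshev's inequality and the union bound, once $K$ exceeds a constant independent of $x^n$, some realization $S_1,\dots,S_K$ satisfies
\begin{equation}
\frac1K\sum_{t=1}^K\abs{S_t}\leq\rho+\epsilon,\qquad
\frac1K\sum_{t=1}^K\min_{i\in S_t}e_j(a_t,C^i)\leq F_j(x^n,C^j)+\epsilon,\quad\forall j\in\cJ.
\label{eq:sets}
\end{equation}
Fix such a realization for every $x^n$. As in \cite{Ziv,MZ,KKU2}, the code $\bar C_n$ first describes short codes and then uses them.

\begin{itemize}
\item \emph{Encoder:}
\begin{enumerate}
\item Transmit the indices of $C^1,\dots,C^J$ in $\cC_l$.
\item For each $t$ and $j$, transmit an index $\sigma_t(j)$ minimizing $e_j(a_t,C^i)$ over $i\in S_t$.
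\item For each $t$ and each $i$ in the image $\sigma_t(\cJ)$, transmit the message that $C^i$ assigns to $a_t$.
\end{enumerate}
\item \emph{Decoder $j$:}
\begin{enumerate}
\item Recover $C^1,\dots,C^J$ and $\sigma_1,\dots,\sigma_K$.
\item On block $t$, apply the $j$-th decoder of $C^{\sigma_t(j)}$ to the corresponding message and the side information.
\item Fill the last $n-Kl$ positions with a fixed letter.
\end{enumerate}
\end{itemize}

\subsection{Performance of the Code}
By \eqref{eq:sets}, the number of transmitted bits is at most
\[
J\lceil\log\abs{\cC_l}\rceil+KJ\lceil\log J\rceil+K(\rho+\epsilon)\lceil l(R+\epsilon)\rceil
=n(\rho+\epsilon)(R+\epsilon)+o(n).
\]
We pad all messages to a common length. Since $W$ is memoryless and every choice above is a function of $x^n$,
\[
\bar d_j(x^n,\bar C_n)\leq(\Delta_j+\epsilon)\Bigl(\min_{C\in\cC_l}F_j(x^n,C)+\epsilon\Bigr)+\frac{lD_{\max}}n.
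\]
Suppose that $\bX$ is stationary and that $(R,\Delta_\cJ)$ is achievable for it. For large $n$, some $C^*\in\cC_l$ has $\Exp\,e_i(X^l,C^*)\leq1$ for all $i$. All the blocks have the law of $X^l$, so
\[
\Exp\min_{C\in\cC_l}F_j(X^n,C)\leq\Exp F_j(X^n,C^*)\leq\sum_i\lambda_{ji}\leq\gamma_j.
\]
Hence $D_j(\bX,\bar C_n)\leq(\Delta_j+\epsilon)(\gamma_j+\epsilon)+o(1)$. By \eqref{eq:eps}, the pair $(\rho,\gamma_\cJ)$ is admissible.

\subsection{Converse}
Assume that $(\rho,\gamma_\cJ)$ is admissible. Let $\cV$ be a finite set of nonnegative $J\times J$ matrices that contains the zero matrix. Let $L\geq3$ be an integer exceeding all their entries, and put $\cB\eqtri\{0,1\}^L$. Consider the system without side information in which
\[
\cX=\cV\times\cB^J,\qquad Z_j=X,\qquad\tilde\cZ_j=\cJ\times\cB,
\]
and
\[
d_j\bigl((i,b),(v,b_1,\dots,b_J)\bigr)=v_{ij}+L^2\,\mathbf 1\{b\neq b_i\}.
\]
For $v\in\cV$, let $P_v$ be the memoryless source with letters $(v,B_1,\dots,B_J)$, where the $B_i$ are independent and uniform on $\cB$. Take
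\[
R=L,\qquad\Delta_1=\dots=\Delta_J=1/L,\qquad\delta=1/L^2,
\]
and let $\{\bar C_n\}$ be the codes given by admissibility. Along a subsequence of $n$, each $D_j(P_v,\bar C_n)$ tends to a limit $\tau_j(v)\geq0$.

We first extract a matrix from these limits. Let $w$ be any distribution on $\cV\times\cJ$ with
\begin{equation}
\sum_{v,i}w(v,i)v_{ik}\leq1/L,\quad\forall k\in\cJ.
\label{eq:feasible}
\end{equation}
Such distributions exist because $0\in\cV$. The pair $(R,\Delta_\cJ)$ is achievable for the mixture that gives $P_v$ the weight $\sum_iw(v,i)$. Indeed, the encoder names $v$ once and transmits $B_i$ on a fraction $w(i|v)+o(1)$ of the positions, where all decoders output $(i,B_i)$. Therefore \eqref{eq:feasible} implies
\[
\sum_{v,i}w(v,i)\tau_j(v)\leq\gamma_j/L+1/L^2.
\]
By linear programming duality, there are real numbers $\alpha_j$ and $\lambda_{jk}\geq0$ such that
\[
\alpha_j+\frac1L\sum_k\lambda_{jk}\leq\frac{\gamma_j}L+\frac1{L^2},\qquad
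\tau_j(v)\leq\alpha_j+\sum_k\lambda_{jk}v_{ik},\quad\forall v\in\cV,\ \forall i\in\cJ.
\]
Taking $v=0$ shows that $\alpha_j\geq0$. Taking $i=j$, we obtain
\begin{equation}
\sum_k\lambda_{jk}\leq\gamma_j+\frac1L,\qquad
\tau_j(v)\leq\frac{\gamma_j+1}L+\sum_k\lambda_{jk}v_{jk}.
\label{eq:dual}
\end{equation}

Next we extract the random sets. Apply $\bar C_n$ to $P_v$, let $M$ be the message, and let $T$ be independent and uniform on $\{1,\dots,n\}$. Define
\[
S\eqtri\Bigl\{i\in\cJ:\max_{b\in\cB}\Pr\{B_{i,T}=b\mid M,T\}\geq1-1/L\Bigr\}.
\]
By Fano's inequality, the entropy of $B_{i,T}$ given a value of $(M,T)$ for which $i\in S$ is at most 2. The variables $B_{i,t}$ are independent, so for large $n$,
\begin{equation}
\rho L+1\geq\frac1nH(M)\geq\sum_iI(B_{i,T};M|T)\geq(L-2)\,\Exp\abs S.
\label{eq:size}
\end{equation}
The output $(i,b)$ of decoder $j$ at time $T$ is a function of $(M,T)$. Its conditional distortion is at least $v_{ij}$, and it is at least $L$ if $i\notin S$. Pass to a further subsequence on which the law of $S$ converges for every $v$. The limiting law satisfies $(L-2)\Exp\abs S\leq\rho L+1$ by \eqref{eq:size}, and
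\begin{equation}
\Exp\min_{i\in S}v_{ij}\leq\tau_j(v),
\label{eq:min}
\end{equation}
where the minimum over the empty set is read as $L$.

Now let $L\to\infty$. By \eqref{eq:dual}, the numbers $\lambda_{jk}$ and $\tau_j(v)$ stay bounded. Thus \eqref{eq:min} gives $\Pr\{S=\emptyset\}=O(1/L)$. A limit point of the matrices and of the laws of $S$ yields a matrix $\Lambda$ that satisfies \eqref{eq:rows}, and satisfies \eqref{eq:cover} for every $v\in\cV$.

Finally, the nonnegative matrices satisfying \eqref{eq:rows} form a compact set. For each $v$, those for which \eqref{eq:cover} can be met form a closed subset, because the set of laws of $S$ is compact. We have shown that every finite family of these subsets has a common point. Hence all of them have a common point, which is a $\rho$-cover. This proves Theorem~\ref{thm:general}.

\section{Proof of Theorem \ref{thm:equal}}\label{sec:equal}
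By Lemma~\ref{lem:symmetric}, there is a $\rho$-cover whose rows all sum to $\Gamma_J(\rho)$. Theorem~\ref{thm:general} then shows that every $\gamma\geq\Gamma_J(\rho)$ is admissible.

Let $\gamma<\Gamma_J(\rho)$, let $k$ attain the maximum in $\Gamma_J(\rho)$, and let $N$ be a large integer. Take disjoint sets $\cB_1,\dots,\cB_J$ and subsets $\cB_i'\subseteq\cB_i$ with
\[
\log\abs{\cB_i}=N^{i+2},\qquad\log\abs{\cB_i'}=N^{i+1}.
\]
Let $\cX\eqtri\{*\}\cup\cB_1\cup\dots\cup\cB_J$, where $*$ is a further letter. Every decoder reproduces $X$ under Hamming distortion, and
\[
Y_j\eqtri\begin{cases}X,&X\in\cB_1\cup\dots\cup\cB_{j-1},\\ *,&\text{otherwise}.\end{cases}
\]
This system has the form stated in the theorem. We use two kinds of memoryless sources, each of which puts its remaining mass on $*$.
\begin{itemize}
\item For $\cA\subseteq\cJ$ with $\abs\cA=k$, the source $P_\cA$ spreads mass $N^{-i}$ uniformly over $\cB_i'$ for each $i\in\cA$.
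\item For $j\in\cJ$, the source $Q_j$ spreads mass $N^{-j}$ uniformly over $\cB_j$.
\end{itemize}
Put $\beta\eqtri(k-1)/(J+k-2)$. Let $\bX^{(j)}$ be the mixture that gives weight $\beta$ to $Q_j$ and divides the weight $1-\beta$ equally among the $P_\cA$ with $j\in\cA$. Set
\[
R\eqtri N+2,\qquad\Delta_i\eqtri N^{-i}(\beta+3/N),\qquad\delta\eqtri N^{-J-1}.
\]

\subsection{Informed Codes}
Fix $j$. Let $U_t\eqtri X_t$ if $X_t\in\cB_j'$, and $U_t\eqtri *$ otherwise. Under each component of $\bX^{(j)}$, the process $U$ is memoryless with entropy at most $N+1$. Hence $U^n$ can be conveyed at rate $R$ with vanishing error probability. Let decoder $i$ output $Y_{i,t}$ if it differs from $*$, and $U_t$ otherwise.

When $U^n$ is recovered, decoder $i$ errs only if $X_t\in\cB_m\setminus\cB_j'$ for some $m\geq i$. The indices $m>i$ contribute at most $2N^{-i-1}$ to its distortion. If $i=j$, the index $m=i$ contributes only under $Q_j$, which has weight $\beta$. If $i\neq j$, it contributes only under the $P_\cA$ with $i\in\cA$, whose total weight is
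\[
(1-\beta)\frac{k-1}{J-1}=\beta.
\]
So the distortion of decoder $i$ is at most $N^{-i}(\beta+2/N)+o(1)$, which is strictly below $\Delta_i$ for large $n$. Thus $(R,\Delta_\cJ)$ is achievable for each of $\bX^{(1)},\dots,\bX^{(J)}$.

\subsection{Universal Codes}
Let $C$ be a code of any length $n$, with rate at most $\rho R+1$ and message $M$. Below, the constants in $O(1/N)$ depend only on $J$. Let $\Theta^n$ record which of the sets $\{*\},\cB_1,\dots,\cB_J$ contains each source letter. Let $V_i$ be the sequence obtained from $X^n$ by replacing all letters outside $\cB_i$ by $*$. Then $Y_i^n$ is a function of $V_1,\dots,V_{i-1}$.

Under $P_\cA$, for $i\in\cA$, we have
\begin{align*}
H(V_i|\Theta^n,V_1,\dots,V_{i-1})&=nN,\\
H(V_i|\Theta^n,V_1,\dots,V_{i-1},M)&\leq n\bigl(1+N^{i+1}D_i(P_\cA,C)\bigr).
\end{align*}
The second line is Fano's inequality for each letter, applied with the output of decoder $i$. By the chain rule, the differences of the left sides sum over $i\in\cA$ to at most $H(M)\leq n(\rho R+1)$. Hence
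\begin{equation}
\sum_{i\in\cA}N^iD_i(P_\cA,C)\geq k-\rho-O(1/N).
\label{eq:conflict}
\end{equation}
Under $Q_j$, the same argument gives $N^2-1-N^{j+2}D_j(Q_j,C)\leq\rho R+1$, so
\begin{equation}
N^jD_j(Q_j,C)\geq1-O(1/N).
\label{eq:floor}
\end{equation}
Choosing $j$ uniformly and then $\cA\ni j$ uniformly is the same as choosing $\cA$ uniformly and then $j\in\cA$ uniformly. Therefore \eqref{eq:conflict} and \eqref{eq:floor} give
\[
\frac1J\sum_jN^jD_j(\bX^{(j)},C)\geq\beta+(1-\beta)\frac{k-\rho}k-O(1/N)=\beta\,\Gamma_J(\rho)-O(1/N).
\]
On the other hand, $N^j(\gamma\Delta_j+\delta)\leq\beta\gamma+(3\gamma+1)/N$. If $N$ is large, then every such code, of any length, has
\begin{equation}
D_j(\bX^{(j)},C)>\gamma\Delta_j+\delta\quad\text{for some }j\in\cJ.
\label{eq:fail}
\end{equation}
This proves Theorem~\ref{thm:equal}.

\begin{remark}
The example also has a consequence for ergodic sources. Fix a length $l$ at which all $J$ informed codes have distortions strictly below $\Delta_\cJ$. Modify $\bX^{(j)}$ by redrawing its component with probability $\theta>0$ at each time. The result is a stationary ergodic hidden Markov source, whose finite-dimensional laws tend to those of $\bX^{(j)}$ as $\theta\to0$. For small $\theta$, the same informed code of length $l$ still meets $(R,\Delta_\cJ)$, and \eqref{eq:fail} still holds for any given $C$. Thus the length $n_0(\delta,\bX)$ in \cite{KKU2} cannot in general be bounded in terms of the system, $(R,\Delta_\cJ)$, $\delta$, and the length of an informed code.
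\end{remark}

\section{Proof of Theorem \ref{thm:iid}}
\subsection{Upper Bound}
We may assume that $\cP_n$ is nonempty. It is a finite union of closed sets. For each type $Q$, let $P_Q$ be a point of $\cP_n$ nearest to $Q$ in the maximum norm, and let $C_Q$ be a code that meets $(R,\Delta_\cJ)$ for $P_Q$. We build a code with shared randomness that turns the input into an exact sample of $P_Q^n$.

The shared randomness has three independent parts: a uniform permutation of $\{1,\dots,n\}$; for each type $Q$, a multinomial count vector $\nu_Q$ with parameters $(n,P_Q)$; and independent outputs of $W$ for every position and input letter.

\begin{itemize}
\item \emph{Encoder:}
\begin{enumerate}
\item Transmit the type $Q$ of $x^n$.
\item Find the least $m\geq0$ such that $x^{n-m}$ contains each letter $a$ at most $\nu_Q(a)$ times.
\item Replace the last $m$ letters by dummy letters, in alphabetical order, so that the letter counts become $\nu_Q$. Transmit the counts of the dummy letters.
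\item Apply the permutation and encode the result by $C_Q$.
\end{enumerate}
\item \emph{Decoder $j$:} Replace the last $m$ letters of the side information by the simulated outputs for the dummy letters. Apply the permutation, decode by $C_Q$, and undo the permutation.
\end{itemize}

The rate is at most $R+2\abs\cX n^{-1}\log(n+1)$. Given $x^n$, the input to $C_Q$ has law $P_Q^n$, and the real or simulated side information and targets are generated from it by $W$. Therefore, for $P\in\cP_n$, the distortion of decoder $j$ is at most
\[
\Delta_j+D_{\max}\,\Exp m/n.
\]

To bound $\Exp m$, let $G\eqtri\max_a\abs{nQ(a)-\nu_Q(a)}$. Since $P\in\cP_n$, we have $\|Q-P_Q\|_\infty\leq\|Q-P\|_\infty$. A binomial count has standard deviation at most $\sqrt n/2$, so $\Exp G\leq\abs\cX\sqrt n$. If $m>s$, then some letter occurs fewer than $G$ times in the last $s$ positions. By the Chernoff bound,
\[
\Pr\{m>s\}\leq\Pr\{G>\kappa s/2\}+\abs\cX e^{-\kappa s/8}.
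\]
Summing over $s\geq0$ gives $\Exp m\leq2\abs\cX\sqrt n/\kappa+O(1)$. Lemma~\ref{lem:derandomize} removes the shared randomness at an extra rate of $O(n^{-1}\log n)$. Hence $\delta_n=O(n^{-1/2})$.

\subsection{Lower Bound}
Put $g\eqtri h'(1/4)=\log3$ and $g_1\eqtri h'(1/8)=\log7$. For a constant $t>0$, say that a memoryless source (depending on $n$) is \emph{at position $t$} if its two bits are independent, with means
\[
p=\frac14-\frac{2t}{\sqrt n}+O(1/n),\qquad q=\frac14+\frac t{\sqrt n}+O(1/n).
\]
Such a source lies in $\cP_n$ for large $n$. To see this, encode the two bits separately by Lemma~\ref{lem:binary}, with
\[
r_1=R-\frac{5gt}{3\sqrt n},\qquad r_2=\frac{4gt}{3\sqrt n}.
\]
The total rate is $R-gt/(3\sqrt n)+O(n^{-1}\log n)$. Moreover,
\[
h(p)-r_1=h(1/8)-\frac{gt}{3\sqrt n}+O(1/n),\qquad
h(q)-r_2=h(1/4)-\frac{gt}{3\sqrt n}+O(1/n),
\]
so both distortions are eventually below their limits.

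Let $0<\eta\leq1/10$ and $\delta\eqtri\eta/\sqrt n$. Suppose that $\delta_n<\delta$, and take a corresponding code, with message $M$. Let $Q$ be the type of the sequence of pairs. Write $\hat p$ and $\hat q$ for the means of the two bits under $Q$, and $I(Q)$ for their mutual information. Let $\hat D_1$ and $\hat D_2$ be the expected distortions of the code given $Q$.

Given $Q$, the input is uniform on a type class, so its entropy is at least
\[
n\bigl(h(\hat p)+h(\hat q)-I(Q)\bigr)-4\log(n+1).
\]
Given also $M$, the sequence of $j$-th bits has entropy at most $nh(\hat D_j)$. The sequence of second bits also has entropy at most $nh(\hat q)$. With $\xi\eqtri I(Q)+\delta+4n^{-1}\log(n+1)$, it follows that
\[
h(\hat p)+h(\hat q)-R-\xi\leq h(\hat D_1)+\min\{h(\hat D_2),h(\hat q)\}.
\]
Bound $h(\hat D_1)$ and $h(\hat D_2)$ by the tangents of $h$ at $1/8$ and $1/4$. Then the function of the type
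\[
\Phi\eqtri g_1(\hat D_1-1/8)-h(\hat p)+h(1/4)+\xi
\]
satisfies
\begin{equation}
\Phi\geq0,\qquad\Phi\geq h(\hat q)-h(1/4)-g(\hat D_2-1/4).
\label{eq:phi}
\end{equation}
Informally, $\Phi$ bounds the rate left over for the second decoder.

For a source at position $t$, second-order Taylor expansion and Hoeffding's inequality give
\[
\Exp h(\hat p)=h(p)+O(1/n),\qquad\Exp h(\hat q)=h(q)+O(1/n),\qquad\Exp I(Q)=O(1/n).
\]
Since $\Exp\hat D_j\leq\Delta_j+\delta$, the definition of $\Phi$ and \eqref{eq:phi} yield
\begin{equation}
g(t-\eta)-o(1)\leq\sqrt n\,\Exp\Phi\leq2gt+(g_1+1)\eta+o(1),
\label{eq:sandwich}
\end{equation}
where the $o(1)$ terms do not depend on the code.

Let $P_1$ and $P_3$ be the sources at positions $\eta$ and $2$ with the $O(1/n)$ terms equal to zero. Let
\[
c\eqtri\sum_a\sqrt{P_1(a)P_3(a)},\qquad P_2\eqtri c^{-1}\sqrt{P_1P_3}.
\]
Under $P_2$ the bits are independent, and their log-odds are the averages of those under $P_1$ and $P_3$. So $P_2$ is at position $1+\eta/2$. For large $n$, \eqref{eq:sandwich} gives
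\[
\sqrt n\,\Exp_{P_1}\Phi\leq7\eta,\qquad\sqrt n\,\Exp_{P_2}\Phi\geq3/2,\qquad\sqrt n\,\Exp_{P_3}\Phi\leq7.
\]
Also,
\[
1-c=\frac12\sum_a\Bigl(\sqrt{P_1(a)}-\sqrt{P_3(a)}\Bigr)^2=O(1/n)
\]
uniformly in $\eta$, so $c^{-n}\leq K_0$ for an absolute constant $K_0$ and all large $n$. As $\Phi\geq0$ and $P_2^n=c^{-n}\sqrt{P_1^nP_3^n}$, the Cauchy-Schwarz inequality gives
\[
\Exp_{P_2}\Phi\leq K_0\sqrt{\Exp_{P_1}\Phi\cdot\Exp_{P_3}\Phi}.
\]
Thus $3/2\leq7K_0\sqrt\eta$, which is false for small $\eta$. For such $\eta$ we conclude that $\delta_n\geq\eta/\sqrt n$ for all large $n$. This proves Theorem~\ref{thm:iid}.

\appendix
\begin{lemma}\label{lem:coupling}
Let $\Lambda$ be a nonnegative matrix and $\rho\geq1$. Suppose that for every strictly positive probability vector $u$ on $\cJ$ there is a random map $\sigma\colon\cJ\to\cJ$ with
\begin{equation}
\Exp\abs{\sigma(\cJ)}\leq\rho,\qquad u_j\Pr\{\sigma(j)=i\}\leq u_i\lambda_{ij},\quad\forall i,j\in\cJ.
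\label{eq:coupling}
\end{equation}
Then $\Lambda$ is a $\rho$-cover.
\end{lemma}

\begin{IEEEproof}
Fix $v$ and put $f_j\eqtri\sum_i\lambda_{ji}v_{ji}$. The vectors $(\Exp\min_{i\in S}v_{ij})_{j\in\cJ}$, taken over random nonempty sets with $\Exp\abs S\leq\rho$, form a compact convex set. Suppose that none of them is coordinatewise at most $f$. By strict separation, there is a probability vector $u$ such that
\[
\sum_ju_j\,\Exp\min_{i\in S}v_{ij}>\sum_ju_jf_j
\]
for all such $S$. By compactness, $u$ may be perturbed to be strictly positive. For $S=\sigma(\cJ)$, however, the left side is at most
\[
\sum_{i,j}u_j\Pr\{\sigma(j)=i\}v_{ij}\leq\sum_iu_i\sum_j\lambda_{ij}v_{ij}=\sum_iu_if_i,
\]
which is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:cycle}
A nonnegative matrix $\Lambda$ is a $1$-cover if and only if it satisfies \eqref{eq:cycle} for every cycle.
\end{lemma}

\begin{IEEEproof}
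Assume \eqref{eq:cycle}, and let $u$ be strictly positive. Put
\[
p_i\eqtri\min_{j\in\cJ}\lambda_{ij}u_i/u_j,
\]
and let $\pi(i)$ attain the minimum. The map $\pi\colon\cJ\to\cJ$ has a cycle, say of length $k$. The entries of $u$ cancel in the product of the $p_i$ along this cycle, so the product is at least $k^{-k}$. By the arithmetic-geometric mean inequality, $\sum_ip_i\geq1$. Hence there is a random index $I$ with $\Pr\{I=i\}\leq p_i$ for all $i$. The constant map $\sigma\equiv I$ satisfies \eqref{eq:coupling} with $\rho=1$, and Lemma~\ref{lem:coupling} applies.

Conversely, let $\Lambda$ be a $1$-cover. Let $\pi$ be the successor map of a cycle on $\cA=\{j_1,\dots,j_k\}$, and let $u_j>0$ for $j\in\cA$. Define $v$ as follows. Row $j\in\cA$ has the single nonzero entry $v_{j\pi(j)}=1/u_{\pi(j)}$, and every other row is a copy of row $j_1$. Then $\sum_{j\in\cA}u_jv_{ij}=1$ for every $i$. The set $S$ in \eqref{eq:cover} is almost surely a singleton, so
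\[
1\leq\sum_{j\in\cA}\lambda_{j\pi(j)}\frac{u_j}{u_{\pi(j)}}.
\]
The ratios $u_j/u_{\pi(j)}$ can be any positive numbers with product 1. The infimum of the right side is therefore $k(\prod_{j\in\cA}\lambda_{j\pi(j)})^{1/k}$, which gives \eqref{eq:cycle}.
\end{IEEEproof}

\begin{lemma}\label{lem:symmetric}
Let $J\geq2$, and let $\Lambda(b)$ have diagonal entries $1$ and all other entries $b$. For $1\leq\rho\leq J$, the matrix $\Lambda(b)$ is a $\rho$-cover when
\[
b=\max_{2\leq k\leq J}\frac{k-\rho}{k(k-1)}.
\]
\end{lemma}

\begin{IEEEproof}
Call $(\rho,b)$ \emph{good} if $\Lambda(b)$ is a $\rho$-cover. Mixing the laws of $S$ shows that the good pairs form a convex set, and a good pair stays good when $b$ increases. The pair $(J,0)$ is good, with $S=\cJ$. We claim that
\begin{equation}
\Bigl(\frac{m+1}2,\frac1{2m}\Bigr)\text{ is good for every integer }m\geq1.
\label{eq:vertices}
\end{equation}
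The line $b=(k-\rho)/(k(k-1))$ passes through the points \eqref{eq:vertices} with $m=k-1$ and $m=k$, and through $(k,0)$. Given the claim, this line is good for $k/2\leq\rho\leq(k+1)/2$ when $k<J$, and for $J/2\leq\rho\leq J$ when $k=J$. These intervals cover $[1,J]$, so the lemma follows.

For $m=1$, the claim follows from Lemma~\ref{lem:cycle}, since $2^{-k}\geq k^{-k}$ for $k\geq2$.

Let $m\geq2$ and $b=1/(2m)$, and let $u$ be a strictly positive probability vector. Draw an index $I$ with law $u$. Independently, let each $j$ \emph{follow} with probability $\min\{1,b/u_j\}$. Put $\sigma(j)=I$ if $j$ follows, and $\sigma(j)=j$ otherwise. For $i\neq j$ we have $u_j\Pr\{\sigma(j)=i\}\leq bu_i$, and the condition in \eqref{eq:coupling} for $i=j$ is trivial. The image of $\sigma$ contains only $I$ and the indices $j\neq I$ that do not follow. Hence
\[
\Exp\abs{\sigma(\cJ)}\leq1+\Sigma,\qquad
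\Sigma\eqtri\sum_{j:\,u_j>b}(1-u_j)\Bigl(1-\frac b{u_j}\Bigr).
\]
By Lemma~\ref{lem:coupling}, it remains to prove that $\Sigma\leq(m-1)/2$. Let $r$ be the number of terms in $\Sigma$, and let $s\leq1$ be the sum of the corresponding $u_j$.

Suppose that $br^2\geq1$. The sum of the reciprocals $1/u_j$ in $\Sigma$ is at least $r^2/s$, and $s+br^2/s$ is nonincreasing on $(0,1]$. Thus
\[
\Sigma\leq r(1+b)-s-\frac{br^2}s\leq\frac{(r-1)(2m-r)}{2m}\leq\frac{m-1}2.
\]
The last step is equivalent to $(r-m)(r-m-1)\geq0$, which holds for integers.

Suppose instead that $br^2<1$, that is, $r<y\eqtri\sqrt{2m}$. Each term of $\Sigma$ is at most $(1-\sqrt b)^2=(1-1/y)^2$, so $\Sigma\leq(y-1)^2/y$. Since $y\geq2$,
\[
\frac{m-1}2-\frac{(y-1)^2}y=\frac{(y-2)(y^2-2y+2)}{4y}\geq0.
\]
This proves \eqref{eq:vertices}.
\end{IEEEproof}

\begin{lemma}\label{lem:derandomize}
Consider a random code of length $n$ with $M_n$ messages, drawn independently of the source and the channel. There is a deterministic code with at most $(n+1)^{\abs\cX}(J+1)(M_n+1)$ messages whose expected distortion is no larger, at every decoder and for every memoryless source.
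\end{lemma}

\begin{IEEEproof}
The encoder transmits the type, so it suffices to treat the uniform distribution on one type class $\cT$. By Carath\'eodory's theorem, the distortion vector of the random code on $\cT$ is a convex combination of those of deterministic codes $C^0,\dots,C^J$. Consider the nonnegative arrays $\omega(x,r)$, with $x\in\cT$ and $0\leq r\leq J$, such that $\sum_r\omega(x,r)=1$ for every $x$ and the averages
\[
\frac1{\abs\cT}\sum_{x,r}\omega(x,r)\bar d_j(x,C^r),\quad j\in\cJ,
\]
equal this distortion vector. They form a nonempty polytope with $\abs\cT+J$ equality constraints. A vertex has at most $\abs\cT+J$ nonzero entries, so it assigns a single code to all but at most $J$ sequences.

For a sequence with a single code, transmit $r$ and the message of $C^r$. Give each remaining sequence $x$ a message of its own. On receiving that message, decoder $j$ knows $x$ and simulates the code $C^r$ that minimizes $\bar d_j(x,C^r)$. No average distortion increases.
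\end{IEEEproof}

The last lemma is a uniform version of a standard redundancy estimate (cf.~\cite{ZYW}). Here $h^{-1}$ takes values in $[0,1/2]$.

\begin{lemma}\label{lem:binary}
Uniformly in $p\in[0.24,0.26]$ and $0\leq r\leq h(1/4)-h(1/8)$, the binary memoryless source with mean $p$ has a code of length $n$ with rate at most $r+O(n^{-1}\log n)$ and expected Hamming distortion at most $h^{-1}(h(p)-r)+O(1/n)$.
\end{lemma}

\begin{IEEEproof}
Put $f(x)\eqtri h^{-1}(h(x)-r)$. For $x\in[0.2,0.3]$, the argument of $h^{-1}$ lies in $[0.45,0.89]$, so $f''$ is bounded there uniformly in $r$.

The encoder transmits the empirical mean $\hat p$. For $\hat p\in[0.2,0.3]$, the usual binary test channel gives a joint law with source mean $\hat p$, distortion $f(\hat p)$, and mutual information $r$. Round it to a joint type with the same source marginal. The distortion changes by $O(1/n)$, and the mutual information becomes $r'=r+O(n^{-1}\log n)$. A uniformly drawn word of the reproduction type has this joint type with a given source word with probability at least $(n+1)^{-4}2^{-nr'}$. Hence $\lceil n(n+1)^42^{nr'}\rceil$ independent draws cover the whole type class with probability at least $1-2^ne^{-n}>0$. Use such a covering as the codebook.

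The other values of $\hat p$ have exponentially small probability. Since $\hat p$ has mean $p$ and variance $O(1/n)$, Taylor's formula bounds the expected distortion by $f(p)+O(1/n)$.
\end{IEEEproof}

\end{document}
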